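\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\srel}{S_{\rm rel}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Exact Dynamics of Local Elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local elasticity ($\srel$) compares the effect of a stochastic gradient step on the prediction at a test point with its effect at the sampled point. Dan, Mukherjee, Das and Gampa found the small-step limit of $\srel$ in closed form along the gradient flow of a quadratically parametrized predictor with orthogonal features. We prove their formula by applying the product rule once and expanding one square. The proof evaluates no integral, needs no prior information on the range of the weights, and quotes no theorem on differential equations. It holds under weaker hypotheses and also gives $\srel$ at finite step-lengths. A triangle inequality then extends their late time lower bound from two symmetric features to any number of features.
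\end{abstract}

\section{Introduction}

The training of a neural net can rarely be followed analytically, so it is useful to have simple observables that describe what an update does. He and Su \cite{HS} proposed one such observable after noticing that a gradient step taken on one example mostly moves the predictions on similar examples.

\begin{definition}[{\bf $\srel$, \cite{HS}}]\label{def:srel}
Let $f(\cdot,\w)$ be a predictor with loss $\ell$, and let $\w(t)$ be a training trajectory. For a labeled point $(\x,y)$, a test point $\x'$ and a step-length $\eta>0$, put
\[
[\srel(t)]_{\x',\x}:=\frac{|f(\x',\w^+)-f(\x',\w(t))|}{|f(\x,\w^+)-f(\x,\w(t))|},
\qquad
\w^+:=\w(t)-\eta\nabla_\w\ell(\w(t),(\x,y)).
\]
\end{definition}

\begin{remark}
As in \cite{DMDG}, assertions about $\srel$ refer only to times at which its denominator is nonzero.
\end{remark}

Dan, Mukherjee, Das and Gampa \cite{DMDG} studied how this ratio evolves during training. We take as their main theorem the exact formula for diagonal quadratic predictors \cite[Theorem 5.2]{DMDG}. Both their late time lower bound for this class \cite[Theorem 5.3]{DMDG} and their comparison of its dynamics with S.G.D.\ rest on that formula. The purpose of this note is to prove it with as little machinery as possible.

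\subsection{An Overview}

\begin{itemize}
\item In Section \ref{sec:exact} we state the exact formula as Theorem \ref{thm:main} and give its complete proof.
\item In Section \ref{sec:late} we state the late time lower bound. Its proof is in Appendix \ref{app:proofs}.
\item In Appendix \ref{app:other} we record short derivations of the three remaining theorems about $\srel$ in \cite{DMDG}. The main proof does not use them.
\end{itemize}

\subsection{A Summary of the Simplifications}

The formula depends on an identity $w(t)^2=a/D(t)$ for each weight, where $D$ is explicit. We prove this identity with its denominator cleared. The square of the error $w^2D-a$ starts at zero and cannot increase, so the error vanishes. That $w$ and $D$ stay away from zero is then a consequence, and does not have to be shown beforehand.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.2\linewidth}|p{0.43\linewidth}|p{0.26\linewidth}|}
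\hline
{\bf Step} & {\bf In \cite[Appendix C]{DMDG}} & {\bf Here}\\
\hline\hline
Weights at time $t$ & Separation of variables, a logarithmic integral, and its inversion & One product rule\\
\hline
Range of the weights & $0<w^2<a/b$ is needed for the logarithms & Not needed\\
\hline
Effect of one update & Binomial expansion in degree $d$ & One square\\
\hline
Late time bound & Reparametrization, a choice by sign, and a lemma with two threshold times & One triangle inequality\\
\hline
\end{tabular}
\end{center}

\subsection{A Review of Related Literature}

The only earlier proof of the theorem that we know is the one in \cite{DMDG}, but each of its two ingredients has a history. He and Su \cite[Section 2.2]{HS} observed that, to first order in $\eta$, the change in a prediction is proportional to the tangent kernel. For quadratic models the change can be written exactly. Our equation \eqref{eq:step} is the diagonal case of this elementary computation, which appears in matrix form in Ziyin, Xu, Poggio and Chuang \cite{ZXPC}.

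The logistic law for the squared weights is classical, and its use for linear networks is due to Saxe, McClelland and Ganguli \cite{SMG}. Gissin, Shalev-Shwartz and Daniely \cite[Theorem 1]{GSD} state it for diagonal models. Gidel, Bach and Lacoste-Julien \cite[Theorem 1 and Appendix B.2]{GBL} allow unequal feature variances, and give a separate lemma for uniqueness and for confinement of the solution to an interval. In \cite{ZXPC} logistic curves are recovered by linearizing a matrix Riccati equation. We claim no novelty for this law.

Two textbook methods would already shorten the proof in \cite{DMDG}. Bernoulli's substitution $v=w^{-2}$ leads to a linear equation, once one has shown that $w$ never vanishes. Alternatively, one can show that the proposed solution is well defined, differentiate it, and invoke the Picard--Lindel\"of theorem. Our argument is Bernoulli's substitution with denominators cleared, combined with the familiar device of differentiating a squared error. Its gain over these two methods is modest but definite: a single differentiation does the work of the non-vanishing argument, the verification and the uniqueness argument.

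\section{Analytic Tracking of $\srel$ for Diagonal Quadratic Predictors}\label{sec:model}

\begin{definition}[{\bf The predictor and its gradient flow}]\label{def:model}
Given real functions $\alpha,\phi_1,\dots,\phi_n$ on the input space, and $\w\in\R^n$, let
\[
f(\x,\w):=\alpha(\x)+\sum_{r=1}^n\phi_r(\x)\,w_r^2,
\qquad
\ell(\w,(\x,y)):=\tfrac12\big(y-f(\x,\w)\big)^2 .
\]
Let $(X,Y)$ be a random labeled point for which the following moments are finite and the features are orthogonal:
\[
\E[(Y-\alpha(X))\phi_r(X)]=a_r,
\qquad
\E[\phi_r(X)\phi_s(X)]=b_r\delta_{r,s}.
\]
For a fixed $\theta>0$, the weights follow $\dot\w=-\theta\,\E[\nabla_\w\ell(\w,(X,Y))]$ for $t\ge0$.
\end{definition}

\begin{remark}
This is the setting of \cite[Theorem 5.2]{DMDG}, with $\phi_r$ standing for their $\bbeta_{r,r}$. There $\w$ is the diagonal of a diagonal weight matrix. The derivative of the loss in an off-diagonal entry has that entry as a factor, so it is zero and affects neither the flow nor $\w^+$.
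\end{remark}

\subsection{The Exact Formula Along the Gradient Flow}\label{sec:exact}

\begin{theorem}[{\bf Exact local elasticity}]\label{thm:main}
In Definition \ref{def:model}, suppose that $a_r\neq0$ and $w_r(0)\neq0$ for all $r$, and put
\[
D_r(t):=b_r+\Big(\frac{a_r}{w_r(0)^2}-b_r\Big)e^{-4\theta a_rt}.
\]
Then $w_r(t)^2=a_r/D_r(t)>0$ for all $t\ge0$, and
\begin{equation}\label{eq:main}
\lim_{\eta\to0}\,[\srel(t)]_{\x',\x}
=S_0(t):=
\frac{\big|\sum_{r=1}^n a_r\,\phi_r(\x')\phi_r(\x)/D_r(t)\big|}
{\sum_{r=1}^n a_r\,\phi_r(\x)^2/D_r(t)} .
\end{equation}
\end{theorem}

Theorem 5.2 of \cite{DMDG} is the case $a_r>0$, $0<w_r(0)^2<a_r/b_r$.

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
With $\rho:=y-f(\x,\w)$ we have $\partial\ell/\partial w_r=-2\rho\,\phi_r(\x)\,w_r$.

\emph{The flow.} Fix $r$ and drop it from the notation. Averaging this derivative over the data and using orthogonality gives $\dot w=2\theta w(a-bw^2)$. By its definition, $D$ satisfies $\dot D=4\theta a(b-D)$. So the function $g:=w^2D-a$ has $g(0)=0$ and
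\[
\dot g=4\theta w^2\big[(a-bw^2)D+a(b-D)\big]=-4\theta b\,w^2g .
\]
Since $b=\E[\phi(X)^2]\ge0$, we get $\frac{d}{dt}g^2=-8\theta b\,w^2g^2\le0$, and hence $g\equiv0$. Thus $w^2D=a\ne0$, which gives $w^2=a/D>0$.

\emph{The update.} At $\w=\w(t)$ we have $w_r^+=w_r\,(1+2\eta\rho\,\phi_r(\x))$. Squaring gives, for every input $\z$,
\begin{equation}\label{eq:step}
f(\z,\w^+)-f(\z,\w)=4\eta\rho\sum_{r=1}^n w_r^2\,\phi_r(\z)\phi_r(\x)\,\big(1+\eta\rho\,\phi_r(\x)\big).
\end{equation}
If $\rho=0$, or if all $\phi_r(\x)$ vanish, then $\srel$ is undefined for every $\eta$. Otherwise $\sum_r w_r^2\phi_r(\x)^2>0$, so $\srel$ is defined for all small $\eta$. Divide \eqref{eq:step} at $\z=\x'$ by \eqref{eq:step} at $\z=\x$, cancel $4\eta\rho$, and let $\eta\to0$. Taking absolute values and substituting $w_r^2=a_r/D_r$ gives \eqref{eq:main}.
\end{proof}

\begin{remark}
Stopping before the limit gives $\srel$ at every step-length for which it is defined. One multiplies the $r$-th term of both sums in \eqref{eq:main} by $1+\eta\rho\,\phi_r(\x)$ and takes the absolute value of the ratio. Like the original, the theorem describes a given trajectory of the flow. For completeness, Appendix \ref{app:exist} checks that a trajectory exists for all time.
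\end{remark}

\subsection{A Lower Bound at Late Times}\label{sec:late}

\begin{theorem}[{\bf An increasing lower bound for any number of features}]\label{thm:late}
Suppose that $a_r>0$ and $0<w_r(0)^2<u_r:=a_r/b_r$ for all $r$, and that some $\phi_r(\x)$ is nonzero. Put
\[
c_r:=\frac{u_r\,\phi_r(\x')\phi_r(\x)}{\sum_s u_s\,\phi_s(\x)^2},
\qquad
L:=\Big|\sum_r c_r\Big|,
\qquad
\varepsilon_r(t):=\Big(\frac{u_r}{w_r(0)^2}-1\Big)e^{-4\theta a_rt}.
\]
Then $S_0(t)\to L$ as $t\to\infty$, and
\begin{equation}\label{eq:late}
S_0(t)\ \ge\ L-\sum_r|c_r|\,\varepsilon_r(t)\qquad\text{for all }t\ge0 .
\end{equation}
In particular, $S_0$ has a positive, increasing lower bound on some interval $[t_*,\infty)$ if and only if $L>0$.
\end{theorem}

The proof is in Appendix \ref{app:late}. Theorem 5.3 of \cite{DMDG} concerns the special case of \eqref{eq:main} in which $n=2$, $u_1=u_2$, the two numbers $w_r(0)^{-2}-u_r^{-1}$ are equal and positive, and $\sum_r\phi_r(\x')\phi_r(\x)\ne0$. In that case $w_r(0)^2<u_r$ and
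\[
L=\frac{|\sum_r\phi_r(\x')\phi_r(\x)|}{\sum_r\phi_r(\x)^2}>0,
\]
so their theorem follows.

\begin{remark}
The example plotted in \cite[Section 5]{DMDG} has $n=3$, $\phi_r(\x)=x_r$ and $(u_1,u_2,u_3)=(1,4,9)$, and so lies outside their Theorem 5.3. By Theorem \ref{thm:late}, it has a positive, increasing late time lower bound exactly when $x_1x_1'+4x_2x_2'+9x_3x_3'\neq0$.
\end{remark}

\section{Conclusion}

For diagonal quadratic predictors, the dynamics of $\srel$ follows from two identities: $\dot g=-4\theta bw^2g$ for the flow, and \eqref{eq:step} for the update. Orthogonality of the features enters only the first. For correlated features \eqref{eq:step} still holds, but the equations for the weights are coupled and our argument gives no closed form.

\appendix

\section{Proofs of Section \ref{sec:model}}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:late}}\label{app:late}

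\begin{proof}
By Theorem \ref{thm:main}, $w_r^2=u_r/(1+\varepsilon_r)$, where $\varepsilon_r$ decreases strictly to $0$. Hence $S_0\to L$, and $0\le u_r-w_r^2\le\varepsilon_ru_r$. Enlarging the denominator of \eqref{eq:main} and using the triangle inequality, we obtain
\[
S_0\ \ge\ \frac{|\sum_r w_r^2\,\phi_r(\x')\phi_r(\x)|}{\sum_s u_s\,\phi_s(\x)^2}
=\Big|\sum_r c_r-\sum_r c_r\,\frac{u_r-w_r^2}{u_r}\Big|
\ \ge\ L-\sum_r|c_r|\,\varepsilon_r .
\]
If $L>0$, then some $c_r\ne0$, so the right side increases strictly to $L$ and is eventually positive. If $L=0$, then $S_0\to0$, which excludes any positive, increasing lower bound.
\end{proof}

\subsection{Existence of the Trajectory}\label{app:exist}

Assume the hypotheses of Theorem \ref{thm:main} and drop the index $r$. For $t\ge0$ and either sign of $a$,
\[
\frac{D(t)}{a}=\frac{e^{-4\theta at}}{w(0)^2}+b\,\frac{1-e^{-4\theta at}}{a}>0 .
\]
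So $w:=\operatorname{sgn}(w(0))\sqrt{a/D}$ is defined on $[0,\infty)$ and has the required initial value. It solves the flow, because $\dot w=-w\dot D/(2D)=2\theta w(a-bw^2)$.

\section{The Remaining Theorems About $\srel$}\label{app:other}

The other three theorems about $\srel$ in \cite{DMDG} need only the form of one update and, for the ReLU gate, the convergence of a linear flow. The derivations below condense the computations of \cite{HS,DMDG} and involve no new idea.

\subsection{The Upper Bound in Degree $d$ (Theorem 5.1 of \cite{DMDG})}

Take the squared loss and $f(\x,W)=\alpha(\x)+\sum_r\ip{\bbeta_r(\x)}{\w_r^d}$, where the $\w_r$ are the rows of $W$. Powers of vectors and the product $\odot$ are entrywise. With $\rho=y-f(\x,W)$, the chain rule gives $f(\z,W^+)-f(\z,W)=\eta\rho K(\z,\x)+o(\eta)$, where
\[
K(\z,\x):=\ip{\nabla_Wf(\z,W)}{\nabla_Wf(\x,W)}=d^2\sum_r\ip{\bbeta_r(\z)\odot\bbeta_r(\x)}{\w_r^{2d-2}} .
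\]
If $\rho K(\x,\x)=0$, then $W^+=W$ and $\srel$ is undefined. Otherwise, by Cauchy--Schwarz,
\[
\lim_{\eta\to0}\srel=\frac{|K(\x',\x)|}{K(\x,\x)}
\le\max_r\|\bbeta_r(\x')\odot\bbeta_r(\x)\|\cdot
\frac{\sum_r\|\w_r^{2d-2}\|}{\sum_r\ip{\bbeta_r(\x)^2}{\w_r^{2d-2}}}.
\]

\subsection{Penalized Regression over Features (Theorem 3.2 of \cite{DMDG})}

Here the predictor is $\h\mapsto W\h$, and Definition \ref{def:srel} is read with Euclidean norms. The loss at a feature vector $\h$ of class $k$ is $\frac12\|\e_k-W\h\|^2+\frac\lambda2\|W\|_F^2$, where $\lambda$ is the constant written $\mathcal N\lambda_1/K$ in \cite{DMDG}. Its gradient is $WT-\e_k\h^\top$, with $T:=\lambda I+\h\h^\top$. So for every $W$ and every test vector $\h'$,
\[
\srel^2=\frac{\big\|\ip{\h}{\h'}\e_k-WT\h'\big\|^2}{\big\|\,\|\h\|^2\e_k-(\lambda+\|\h\|^2)W\h\big\|^2}.
\]
Expanding the two squared norms gives their formula.

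\subsection{The ReLU Gate (Theorem 4.3 of \cite{DMDG})}

Here $f(\x,\w)=\max\{0,\ip{\w}{\x}\}$. The flow is $\dot\w=\beta M(\w_*-\w)$, with $\beta>0$ and $M$ positive definite as in \cite[Theorem 4.1]{DMDG}. Suppose that $\ip{\w_*}{\x}>0$ and $\ip{\w_*}{\x'}>0$. The update prescribed in \cite{DMDG} is then $\w^+=\w+\eta\beta\ip{\w_*-\w}{\x}\,\x$.

Since $\w(t)-\w_*=e^{-\beta Mt}(\w(0)-\w_*)$, both $\w$ and $\w^+$ tend to $\w_*$. For all large $t$, both therefore have positive inner products with $\x$ and with $\x'$. As $\w^+-\w$ is a multiple of $\x$, at such times
\[
\srel=\frac{|\ip{\w^+-\w}{\x'}|}{|\ip{\w^+-\w}{\x}|}=\frac{|\ip{\x}{\x'}|}{\|\x\|^2}.
\]
So their late time lower bound holds with equality.

\end{document}
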